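# SUBEVAL: THE LABEL COMPLEXITY OF MODEL EVALUATION UNDER UNKNOWN LABEL-DEPENDENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction-powered evaluation combines $n$ labeled examples with a large unlabeled target sample. When the chance of being labeled depends on the label itself, importance weights learned from inputs, as in ADAEVAL, can leave a bias that does not shrink. We study how many labels are needed to remove it. We assume that the density ratio is affine in $k$ features of the labeled example, with coefficient norm at most a known $A$, and that $d$ features are visible without labeling. Under known fourth-moment bounds, we construct confidence intervals with finite-sample coverage, however weakly the two sets of features are related. If some linear annotator of norm at most $B$ is unbiased along the selection features, the error and the interval length are $O((kd)^{1/4}/\sqrt n)$, whereas uniform convergence gives $\sqrt{(k+d)/n}$.

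For balanced categorical variables with such an annotator and fixed $A,B\le1$, we prove lower bounds and find a second regime. Write $\ell=\min(k,d)$. For $n\ge\sqrt{kd}$, the rate above is minimax up to a factor $\log\ell$. As $\ell\to\infty$, consistent evaluation is possible if and only if $n\ge\sqrt{kd}\,\ell^{-o(1)}$. When $\log\log\ell\ll\log(\sqrt{kd}/n)\ll\log\ell$, the minimax root mean squared error is
$$(1+o(1))\,AB\,\frac{\log(\sqrt{kd}/n)}{\log\ell}.$$
In this model with $k=d$, selection bias can therefore be removed even though almost no class is ever labeled and the confusion matrix is unknown and possibly singular.

## 1 INTRODUCTION

Human labels are the scarce resource in model evaluation. AUTOEVAL (Boyeau et al., 2025) makes them go further by using prediction-powered inference (PPI; Angelopoulos et al., 2023): a synthetic annotator scores many unlabeled inputs, and a few labels correct its average error.

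This correction requires representative labels. ADAEVAL (Anonymous, 2026) relaxes the requirement by learning importance weights from the inputs. Its ProteinGym experiment shows the limit of that approach. Variants there are labeled according to their measured fitness, and the coverage of nominal 90% intervals falls to 0.008 at $n=1500$. Four adjustments to the intervals fail to repair it. Selection in that experiment acts on the label, which the weight model never sees.

Letting the weights depend on the label creates a different difficulty. They must now be recovered by inverting an unknown, possibly singular, relation between labels and inputs. There may also be more classes and features than labels: ADAEVAL uses at most 500 labels on a benchmark with 1,000 classes. We show that target performance can remain estimable in this situation, and we quantify how well.

**Problem setting.** An example is a triple $(X,U,\phi)$. Here $X$ is what can be computed without a label, such as an embedding or the annotator's output. The variable $U$ drives selection and may involve the label, and $\phi\in[-1,1]$ is the metric. The target law $P$ and the labeled law $Q$ satisfy $dP/dQ=w(U)$, with $w$ unknown and affine in $k$ features of $U$. We use $d$ features of $X$ to estimate $\mu=\mathbb E_P\phi$. Covariate shift ($U=X$) and label shift ($U=Y$) are special cases.

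**Contributions.** We make three contributions.

1. **Valid intervals at a geometric-mean rate.** Under fourth-moment bounds and a known norm bound on $w$, SUBEVAL has finite-sample coverage with no invertibility condition. If an unbiased linear annotator of bounded norm exists, accuracy $\varepsilon$ costs $O(\sqrt{kd}/\varepsilon^2)$ labels and one pass over the data (Theorem 1).

2. **Correction with fewer labels than dimensions.** For balanced categorical features or features of bounded kurtosis, and with such an annotator, the error still vanishes as $\ell\to\infty$ when $n=\sqrt{kd}\,\ell^{-o(1)}$ (Theorem 2).

3. **Lower bounds with a sharp constant.** In the balanced categorical model this threshold is exact. We find the leading constant of the minimax error in the range stated in the abstract. The rate $(kd)^{1/4}/\sqrt n$ is optimal up to $\log\ell$ for $n\ge\sqrt{kd}$, and up to a constant for $n\ge\ell\sqrt{kd}$. The lower bounds allow unlimited unlabeled data (Theorem 3).

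## 2 RELATED WORK

**Evaluation under shift.** ADAEVAL and Zou et al. (2026) treat PPI with estimated weights when selection depends on observed inputs. Under label shift, Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate the class weights from a confusion matrix, with bounds that depend on its smallest singular value. Li et al. (2026) give finite-sample confidence regions for these weights. We estimate $\mu$ without estimating any weight.

**Functionals of inverse problems.** Our unbiased annotator is the representer of the shadow-variable literature (Li et al., 2023); see also Severini & Tripathi (2012). Kallus et al. (2021) avoid completeness assumptions by uniform convergence. For linear classes this amounts to estimating a $k\times d$ matrix in operator norm, at rate $\sqrt{(k+d)/n}$. Bennett et al. (2023) obtain asymptotic normality under source conditions and critical radii $o(n^{-1/4})$ or smaller, and Tan & Syrgkanis (2026) adapt to the source exponent. These arguments need $n\gg k+d$ for linear classes. For bounded $k$, our $\sqrt d$ threshold parallels the one for many weak instruments (Mikusheva & Sun, 2022).

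**Estimation with sublinear samples.** The closest technique is that of Kong & Valiant (2018), who estimate explained variance in regression from $o(d)$ samples by combining unbiased moment chains with polynomial approximation. Theorem 2 applies their idea to a rectangular operator. Polynomial approximation also underlies estimation of the unseen (Wu & Yang, 2019). Eden et al. (2023) reduce sampling bias with collisions, and Zeng et al. (2024) study many discrete covariates. Both concern the case $U=X$, where there is no confusion matrix. To our knowledge, the rates, threshold and constant of Theorem 3 are new.

**Tools.** Averaged stochastic descent–ascent is classical (Nemirovski et al., 2009). Our analysis replaces the trace of the iterates' second moment by its Frobenius norm. The noise parameter that results is the OH norm of Pisier (1996). We express error through a modulus of continuity, as in Donoho (1994). The lower bound combines random-sign mixtures (Ingster & Suslina, 2003) with a parity hidden along a path, a device familiar from streaming lower bounds (Verbin & Yu, 2011).

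## 3 PRELIMINARIES

**Setup.** We observe $n$ i.i.d. triples from $Q$ and, independently, $N\ge n$ i.i.d. inputs $X_j^u$ from $P_X$. Given feature maps $\chi=\chi(U)$ and $\psi=\psi(X)$, we suppose that $w=1+a_*^\top\chi$. Define
$$T=\mathbb E_Q[\chi\psi^\top],\qquad h=\mathbb E_Q[\phi\chi],\qquad p=\mathbb E_P\psi-\mathbb E_Q\psi .$$
Then
$$\mu=\mathbb E_Q\phi+a_*^\top h,\qquad p=T^\top a_*. \tag{1}$$
For one-hot features, $T$ is a rescaled confusion matrix. We write $\|\cdot\|$ for Euclidean and operator norms, and
$$\ell=\min(k,d),\qquad q=\sqrt{kd}/n,\qquad \bar q=\max(q,1).$$

**Failure of input weights.** The exact input ratio is $dP_X/dQ_X=\mathbb E_Q[w\mid X]$. Reweighting by it targets
$$\mathbb E_Q\big[\mathbb E_Q[w\mid X]\,\phi\big]=\mu-\mathbb E_Q\,\mathrm{Cov}_Q(w,\phi\mid X).$$
Better estimation of the input ratio cannot reduce this bias.

**What the features reveal.** Define
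$$\Omega(\varepsilon)=\inf_b\{\|h-Tb\|+\varepsilon\|b\|\}. \tag{2}$$
By the minimax theorem, $\Omega(\varepsilon)=\sup\{a^\top h:\|a\|\le1,\ \|T^\top a\|\le\varepsilon\}$. By Eq. (1), this is the largest change in $\mu$ from a unit change in $a_*$ that moves the target feature means by at most $\varepsilon$. The function $\Omega$ is nondecreasing, and $\Omega(x\varepsilon)\le x\Omega(\varepsilon)$ for $x\ge1$.

## 4 SUBEVAL

### 4.1 SUBEVAL ESTIMATOR

We split the labeled data into folds of size $m$. The last fold, $\mathcal I$, is reserved for evaluation, and the others train a linear annotator $\hat b$. The estimator is unweighted PPI:
$$\hat\mu=\frac1N\sum_{j=1}^N\hat b^\top\psi(X_j^u)+\frac1m\sum_{i\in\mathcal I}\big(\phi_i-\hat b^\top\psi_i\big).$$
By Eq. (1),
$$\mathbb E[\hat\mu\mid\hat b]-\mu=-a_*^\top(h-T\hat b). \tag{3}$$

**Intuition.** The residual $h-T\hat b$ has to be small only along the fixed direction $a_*$. Its norm can be large, provided that its random part is spread over many directions. We give two ways to train $\hat b$ that exploit this.

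### 4.2 ONE-PASS ANNOTATOR

Take $m=\lfloor n/3\rfloor$, $\kappa=(kd)^{1/4}$ and $0<c\le1/4$. Put $\eta=c/(\kappa\sqrt m)$ and $\varepsilon=1/(\eta m)$. Starting from $u_0=0$ and $b_0=0$, make one pass over the first fold:
$$u_{j+1}=u_j+\eta\,\chi_j(\phi_j-\psi_j^\top b_j),\qquad b_{j+1}=b_j+\eta\,\psi_j\chi_j^\top u_j,\qquad \hat b=\frac1m\sum_{j=0}^{m-1}b_j. \tag{4}$$
Let $\zeta=\varepsilon\,(u_m,\hat b)$, and let $\zeta'$ be the same vector computed from the second fold. The interval is
$$\hat\mu\pm35(1+A)\sqrt{V_+/\alpha},\qquad V=\zeta^\top\zeta'+\varepsilon^2, \tag{5}$$
where $x_+=\max(x,0)$. The overlap $V$ of the two runs estimates the order of the squared error.

### 4.3 POLYNOMIAL ANNOTATOR

Fix an odd integer $t\le n/2$ and use folds $0,\dots,2t-1$ of size $m=\lfloor n/(2t)\rfloor$. Let $\hat h_i$ and $\hat T_i$ be the averages of $\phi\chi$ and $\chi\psi^\top$ on fold $i$. Set $v_0=\hat h_0$ and, for $1\le i\le 2t-2$,
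$$v_i=\hat T_i^\top v_{i-1}\quad(i\text{ odd}),\qquad v_i=\hat T_iv_{i-1}\quad(i\text{ even}).$$
Let $G(y)=\sum_jg_jy^j$ be the polynomial of degree $(t-1)/2$ defined by $G(\sin^2\theta)=\sin(t\theta)/(t\sin\theta)$. Write $G(y)^2=\sum_jg'_jy^j$. Put
$$\hat b=-\sum_{j\ge1}g_jv_{2j-1},\qquad V=\sum_{j\ge0}g_j'\,\hat h_{2t-1}^\top v_{2j}. \tag{6}$$
With $H_t=(45\,t\,\bar q)^t$ and $z_\alpha=\sqrt{2/\alpha}$, the interval is
$$\hat\mu\pm\Big\{A\big(V+z_\alpha H_t/\sqrt\ell\big)_+^{1/2}+z_\alpha(1+A)\sqrt{H_t/\ell}\Big\}. \tag{7}$$
Neither point estimator uses $A$, and neither interval uses $B$.

## 5 THEORETICAL ANALYSIS

Complete proofs are in Appendix A. We call $\chi$ *categorical* if $U$ takes finitely many values, each with $Q$-probability at most $1/k$, and $\chi=\sqrt k\,e_U$ is the scaled one-hot vector. The definition for $\psi$ is the same with $X$ and $d$.

**Assumptions.**

- (A1) **Selection model:** $dP/dQ=1+a_*^\top\chi(U)$ with $\|a_*\|\le A$. Also $|\phi|\le1$ and $N\ge n$.
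- (A2) **Effective dimensions** (Theorem 1): for known $k,d\ge1$ and every symmetric $S$,
$$\mathbb E_Q(\chi^\top S\chi)^2\le k\|S\|_F^2,\qquad \mathbb E_Q(\psi^\top S\psi)^2\le d\|S\|_F^2.$$
The features may lie in separable Hilbert spaces if their norms have finite fourth moments.
- (A3) **Balanced features** (Theorem 2): one of the following holds.
  - (i) Both $\chi$ and $\psi$ are categorical.
  - (ii) $\chi$ is categorical, $\psi\in\mathbb R^d$, and $\mathbb E_Q[\psi\psi^\top\mid U]\preceq I$.
  - (iii) $\chi\in\mathbb R^k$, $\psi\in\mathbb R^d$, and $\mathbb E_Q(a^\top\chi)^4\le1$, $\mathbb E_Q(b^\top\psi)^4\le1$ for all unit vectors $a,b$.
- (A4) **Unbiased annotator** (only where stated): $h=Tb_*$ for some unknown $b_*$ with $\|b_*\|\le B$.

The bound on $\psi$ in (A2) holds if $\mathbb E_Q\psi\psi^\top\preceq I$ and $\|\psi\|^2\le d$, and likewise for $\chi$. In particular it holds for categorical features. Selection proportional to $e^{\beta Y}$ with $|Y|\le1$, the form used in ADAEVAL's ProteinGym experiment, is covered by $\chi=(Y^j/\sqrt{j!})_{j\ge0}$, with $k=e^2$ and any $A\ge1+e^{|\beta|+\beta^2/2}$.

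Assumption (A4) gives $\Omega(\varepsilon)\le B\varepsilon$. It allows $T$ to be singular, and it is never needed for coverage.

**Theorem 1 (Geometric-mean rate).** *Assume (A1), (A2) and $n\ge3$. The one-pass estimator with $c=1/4$ satisfies*
$$\big(\mathbb E(\hat\mu-\mu)^2\big)^{1/2}\le90(1+A)\big(\Omega(\sqrt q)+\sqrt q\big).$$
*Under (A4) this is at most $90(1+A)(1+B)(kd)^{1/4}/\sqrt n$. For $\alpha\in(0,1)$ and $c=\sqrt\alpha/2400$, interval (5) has coverage at least $1-\alpha$. Its expected length is at most $C\alpha^{-1}(1+A)(\Omega(\sqrt q)+\sqrt q)$, for an absolute constant $C$.*

*Proof sketch.* The mean update in Eq. (4) is nearly a rotation. Each step's noise enlarges the Frobenius norm of the second-moment matrix by a relative amount of order $\eta^2\sqrt{kd}$. That norm therefore stays bounded for $m$ steps, and it controls Eq. (3). □

**Theorem 2 (Sublinear regime).** *Assume (A1) and (A3). For every odd $t\le n/2$, the polynomial estimator satisfies*
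$$\big(\mathbb E(\hat\mu-\mu)^2\big)^{1/2}\le A\,\Omega(1/t)+(1+A)\sqrt{H_t/\ell}.$$
*Interval (7) has coverage at least $1-\alpha$ and expected half-length at most*
$$A\,\Omega(1/t)+5\alpha^{-1/2}(1+A)H_t^{1/2}\ell^{-1/4}.$$
*Under (A4), the first term of both bounds is at most $AB/t$.*

*Proof sketch.* The bias is $-a_*^\top G(TT^\top)h$. The variance bound starts at $1/\ell$ and grows by a factor $(1+\sqrt{kd}/m)^2$ in each round trip between the two feature spaces. □

For the lower bounds, let $k,d\ge4$ be integers. Let $\mathcal M$ be the set of pairs $(Q,P)$ satisfying (A1), (A3)(i) and (A4) in which $U$ has $3k$ possible values and $X$ has $3d$. Explicitly, no value of $U$ has $Q$-probability above $1/k$, no value of $X$ has $Q$-probability above $1/d$, and for some function $b$,
$$\frac1k\sum_u(w(u)-1)^2\le A^2,\qquad \mathbb E_Q[b(X)\mid U]=\mathbb E_Q[\phi\mid U],\qquad\frac1d\sum_xb(x)^2\le B^2 .$$
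The bias of the uncorrected labeled mean is at most $AB$ on $\mathcal M$. Define
$$\mathfrak R=\inf_{\hat\mu}\ \sup_{\mathcal M}\ \big(\mathbb E(\hat\mu-\mu)^2\big)^{1/2}.$$

**Theorem 3 (Minimax error).** *Fix $A,B\in(0,1]$. The following hold for every $N\ge n$, and also when $P_X$ is known.*

*(a) If $n\ge\sqrt{kd}$, then for an absolute constant $c_0>0$,*
$$\frac{c_0\,AB}{\log(2+\ell q)}\cdot\frac{(kd)^{1/4}}{\sqrt n}\ \le\ \mathfrak R\ \le\ 360\,\frac{(kd)^{1/4}}{\sqrt n}.$$

*(b) Let $\ell\to\infty$ and $\log q/\log\log\ell\to\infty$, and suppose that $M=\log\ell/\log q$ is at least 3. Then*
$$(1-o(1))\frac{AB}{M+4}\ \le\ \mathfrak R\ \le\ (1+o(1))\frac{AB}{M-2}.$$
*In particular, $\mathfrak R=(1+o(1))\,AB\log q/\log\ell$ if also $M\to\infty$.*

*(c) If $\ell\to\infty$, then $\mathfrak R\to0$ if and only if $\log\bar q=o(\log\ell)$.*

*For $\alpha\le1/4$, any interval with coverage $1-\alpha$ on $\mathcal M$ has worst-case expected length at least half the lower bound in (a) or (b), in the respective regime.*

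*Proof sketch.* Arrange blocks of categories along paths that alternate between $X$ and $U$. Give $w-1$ and $b$ alternating signs. Their effects cancel in the interior, so the shift is visible only at one end and the metric only at the other. The sign of $\mu$ is then a parity of hidden signs, and learning it requires information about every link of some path. □

For example, take $k=d$ and $n=\lfloor k^{1-\gamma}\rfloor$ with fixed $0<\gamma<1/3$. The classes that appear among the labels carry at most $k^{-\gamma}$ of the source mass. Yet every limit point of $\mathfrak R/(AB)$ lies between $\gamma/(1+4\gamma)$ and $\gamma/(1-2\gamma)$.

## 6 DISCUSSION

**On learning the weights.** ADAEVAL points to more accurate density ratios as the route to better coverage. Under label-dependent selection, even exact input ratios can leave a bias (Section 3). Our results give another route: train the annotator so that its error is nearly uncorrelated with any fixed selection function, and then estimate the bias that remains. If the features are uninformative, $\Omega$ is large and the intervals widen while keeping their coverage.

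**Limitations.**

1. Coverage requires a correct selection model and known bounds $A$, $k$ and $d$.
2. The lower bounds concern the categorical model $\mathcal M$. Other feature families may allow faster rates.
3. A factor of at most order $\log\ell$ remains open for $\sqrt{kd}\le n\le\ell\sqrt{kd}$, and the sharp constant excludes polylogarithmic $q$.
4. Below $\sqrt{kd}$ labels, the minimax error decays only logarithmically in $\ell$.
5. The numerical constants, especially in Eq. (5), are too conservative for a few hundred labels. We report no experiments.

## 7 CONCLUSION

Under our moment assumptions, and when an unbiased linear annotator of bounded norm exists, correcting label-dependent selection costs at most the geometric mean of the two feature dimensions rather than their sum. In the balanced categorical model, the exact threshold for consistency is $\sqrt{kd}\,\ell^{-o(1)}$, which can be far below the number of classes. In both regimes there are finite-sample intervals whose coverage does not depend on the quality of the annotator.

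## A PROOFS OF MAIN RESULTS

For a random vector $b$ and $R\in\{P,Q\}$, write $\|b\|_R^2=\mathbb E(b^\top\psi(X))^2$, where $X\sim R_X$ is independent of $b$. The evaluation data are independent of $\hat b$ and $N\ge m$, so
$$\big\|\hat\mu-\mathbb E[\hat\mu\mid\hat b]\big\|_{L^2}\le m^{-1/2}\big(1+\|\hat b\|_Q+\|\hat b\|_P\big). \tag{8}$$

### A.1 PROOF OF THEOREM 1 (GEOMETRIC-MEAN RATE)

For a square-integrable random vector $z$, define
$$\|z\|_\diamond=\|\mathbb E\,zz^\top\|_F^{1/2}.$$
This is the Schatten 4-norm of the map $a\mapsto a^\top z$ into $L^2$, so it satisfies the triangle inequality. For deterministic $z$ it equals $\|z\|$.

**Lemma 1.** *The following hold.*

1. *$\|Rz\|_\diamond\le\|R\|\,\|z\|_\diamond$ for a deterministic operator $R$.*
2. *Both $\mathbb E[z\mid\mathcal G]$ and $z-\mathbb E[z\mid\mathcal G]$ have $\diamond$-norm at most $\|z\|_\diamond$.*
3. *For martingale differences $\xi_j$, $\|\sum_j\xi_j\|_\diamond^2\le\sum_j\|\xi_j\|_\diamond^2$.*
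4. *For independent $z$ and $z'$, $\|z^\top z'\|_{L^2}\le\|z\|_\diamond\|z'\|_\diamond$.*
5. *Under (A2), if $(u,b)$ is independent of an example from $Q$, then*
$$\|\chi\psi^\top b\|_\diamond\le\kappa\|b\|_\diamond,\qquad\|\psi\chi^\top u\|_\diamond\le\kappa\|u\|_\diamond,\qquad\|\phi\chi\|_\diamond\le\kappa,\qquad\|T\|\le\kappa .$$

*Proof.* Item 1 follows from $\|RSR^\top\|_F\le\|R\|^2\|S\|_F$. In item 2, the two second-moment matrices are positive semidefinite and sum to $\mathbb Ezz^\top$, and the Frobenius norm is monotone on such matrices. In item 3 the second-moment matrices add. Item 4 is Cauchy–Schwarz for $\mathrm{tr}(\mathbb E[zz^\top]\,\mathbb E[z'z'^\top])$.

For item 5, let $S=\mathbb Ebb^\top$ and let $S'$ be symmetric with $\|S'\|_F=1$. By independence, Cauchy–Schwarz and (A2),
$$\big\langle S',\mathbb E[\chi\psi^\top bb^\top\psi\chi^\top]\big\rangle=\mathbb E\big[(\chi^\top S'\chi)(\psi^\top S\psi)\big]\le\sqrt{kd}\,\|S\|_F .$$
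This proves the first bound, and the second is symmetric. The third follows from $\mathbb E|\chi^\top S'\chi|\le\sqrt k\le\kappa^2$. The last follows from the first bound and item 2, with $b$ deterministic. □

Put $\mathcal E=\Omega(\varepsilon)+\varepsilon$, and note that $\kappa/\sqrt m=c\varepsilon$.

**Lemma 2.** *The iterates $z_j=(u_j,b_j)$ of Eq. (4) satisfy, for $j\le m$,*
$$\varepsilon\|z_j\|_\diamond\le5\mathcal E,\qquad\varepsilon\|z_j-\mathbb Ez_j\|_\diamond\le12c\,\mathcal E.$$
*Moreover $h-T\hat b=\varepsilon u_m-\bar\xi$, where $\mathbb E\bar\xi=0$ and $\|\bar\xi\|_\diamond\le6c\,\mathcal E$.*

*Proof.* Let $Z=\max_{j\le m}\|z_j\|_\diamond$. It is finite because each step uses a fresh example with square-integrable $\chi\psi^\top$. Write the update as
$$z_{j+1}=Rz_j+\eta\,(h,0)+\eta\,\xi_j,\qquad R=I+\eta\begin{pmatrix}0&-T\\T^\top&0\end{pmatrix},$$
with martingale differences $\xi_j$. Items 2 and 5 of Lemma 1 give $\|\xi_j\|_\diamond\le\kappa(1+2Z)$. Since $R-I$ is skew-symmetric, $\|R\|^2\le1+\eta^2\kappa^2=1+c^2/m$. Hence $\|R^j\|\le e^{c^2/2}\le1.04$ for $j\le m$.

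For any deterministic $b$, put $z^\circ=(0,b)$. Unrolling the recursion gives
$$z_j=z^\circ-R^jz^\circ+\eta\sum_{i<j}R^{j-1-i}(h-Tb,0)+\eta\sum_{i<j}R^{j-1-i}\xi_i .$$
The last term is $z_j-\mathbb Ez_j$. By item 3 its $\diamond$-norm is at most $1.04\,c(1+2Z)$. Therefore
$$Z\le2.04\|b\|+1.04\|h-Tb\|/\varepsilon+0.26(1+2Z).$$
Taking the infimum over $b$ gives $0.48\,\varepsilon Z\le2.04\,\mathcal E$, which proves the first claim. The second follows because $\varepsilon(1+2Z)\le11\mathcal E$.

Summing the updates of $u_j$ gives $\varepsilon u_m=h-T\hat b+\bar\xi$, where $\bar\xi$ is the average of the $u$-components of the $\xi_j$. Each such component has $\diamond$-norm at most $\kappa(1+Z)$. By item 3, $\|\bar\xi\|_\diamond\le c\varepsilon(1+Z)\le6c\,\mathcal E$. □

*Proof of Theorem 1.*

*Step 1 (error).* By Lemma 2 and item 4 of Lemma 1, the right side of Eq. (3) has $L^2$ norm at most $A(5+6c)\mathcal E$.

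By (A2) with $S=a_*a_*^\top$, we have $\|w\|_{L^2(Q)}\le1+Ak^{1/4}$. Now take $S=\mathbb E\hat b\hat b^\top$. Cauchy–Schwarz gives
$$\|\hat b\|_Q^2=\mathbb E_Q[\psi^\top S\psi]\le\kappa^2\|\hat b\|_\diamond^2,\qquad\|\hat b\|_P^2=\mathbb E_Q[w\,\psi^\top S\psi]\le(1+A)\kappa^2\|\hat b\|_\diamond^2 .$$
Since $\varepsilon\|\hat b\|_\diamond\le5\mathcal E$ and $\kappa\ge1$, the right side of Eq. (8) is at most $11c(1+A)\mathcal E$. Altogether,
$$\|\hat\mu-\mu\|_{L^2}\le10(1+A)\mathcal E. \tag{9}$$
As $m\ge n/5$, we have $\varepsilon\le\sqrt{5q}/c$, and so
$$\mathcal E\le(\sqrt5/c)\big(\Omega(\sqrt q)+\sqrt q\big). \tag{10}$$
Taking $c=1/4$ proves the error bound.

*Step 2 (the overlap).* By Lemma 2, $e=\mathbb E\zeta$ equals $(h-T\mathbb E\hat b,\ \varepsilon\mathbb E\hat b)$, and
$$\|e\|^2\le50\mathcal E^2,\qquad\|\zeta-e\|_\diamond\le24c\,\mathcal E.$$
Choosing $b=\mathbb E\hat b$ in Eq. (2) gives $\mathcal E\le\sqrt2\|e\|+\varepsilon$. Since $\mathbb EV=\|e\|^2+\varepsilon^2$, it follows that $\mathcal E^2/3\le\mathbb EV\le51\mathcal E^2$. By independence and item 4,
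$$\mathrm{Var}\,V\le2\|e\|^2\|\zeta-e\|_\diamond^2+\|\zeta-e\|_\diamond^4\le(280c)^2\mathcal E^4 .$$

*Step 3 (the interval).* Take $c=\sqrt\alpha/2400$. Chebyshev's inequality gives $\Pr(V<\mathcal E^2/6)\le(1680c)^2\le\alpha/2$. By Eq. (9), $|\hat\mu-\mu|\le10(1+A)\mathcal E\sqrt{2/\alpha}$ with probability at least $1-\alpha/2$. Coverage follows because $10\sqrt{12}\le35$. Finally, $\mathbb EV_+\le52\mathcal E^2$, so Jensen's inequality and Eq. (10) bound the expected length. □

### A.2 PROOF OF THEOREM 2 (SUBLINEAR REGIME)

Every case of (A3) gives $\mathbb E_Q\chi\chi^\top\preceq I$ and $\mathbb E_Q\psi\psi^\top\preceq I$. Hence $\|T\|\le1$, $\|h\|\le1$ and $\|p\|\le A$.

Let $v$ be a random vector in the space of $\chi$, independent of an example from $Q$. Put $F_v=v^\top\chi$, $v^+=F_v\psi$ and $d_v=k$. Define
$$s(v)=\begin{cases}\max_u\mathbb E(v^\top\chi(u))^2&\text{if }\chi\text{ is categorical},\\ \mathbb E\|v\|^2&\text{otherwise.}\end{cases}$$
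For $v$ in the space of $\psi$, exchange the roles of $(\chi,k)$ and $(\psi,d)$. Thus $\mathbb E[v^+\mid v]$ is $T^\top v$ or $Tv$.

**Lemma 3.** *Under (A1) and (A3):*

1. *$\mathbb EF_v^2\le s(v)$. For $v$ in the space of $\psi$, also $\|v\|_P^2\le(1+A)s(v)$.*
2. *$s(\mathbb E[v^+\mid v])\le s(v)$, and $s(h)\le1$.*
3. *$\mathbb E[v^+v^{+\top}]\preceq s(v)I$.*
4. *$s(v)\le s(\mathbb E[v\mid\mathcal G])+d_v\,\|\mathbb E\,\mathrm{Cov}(v\mid\mathcal G)\|$ for any $\sigma$-field $\mathcal G$.*

*Proof.* (1) On a categorical side, both bounds follow by conditioning on the example. Otherwise the first follows from the second-moment bound. The second follows in case (ii) by conditioning on $U$, and in case (iii) from Cauchy–Schwarz and $\|w\|_{L^2(Q)}\le1+A$.

(2) If the image side is not categorical, the second-moment bound gives $\|\mathbb E[v^+\mid v]\|^2\le\mathbb E[F_v^2\mid v]$, and item 1 applies. Suppose it is categorical, say the $U$ side. Then
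$$\chi(u)^\top Tv=k\,Q(U=u)\,\mathbb E[F_v\mid U=u,v].$$
The mean square of this quantity is at most $\mathbb E[F_v^2\mid U=u]$, which is at most $s(v)$ in cases (i) and (ii). The same arguments with $\phi$ in place of $F_v$ give $s(h)\le1$.

(3) Test the matrix against a unit vector. If $v$ is on a categorical side, condition on the example. In case (ii) with $v$ on the $X$ side, condition on $(U,v)$. In case (iii), condition on $v$ and apply Cauchy–Schwarz to the two squared linear forms.

(4) The matrix $\mathbb Evv^\top$ is the second moment of $\mathbb E[v\mid\mathcal G]$ plus $\mathbb E\,\mathrm{Cov}(v\mid\mathcal G)$. Also, $s(v)$ is a maximum of $\mathrm{tr}(S\,\mathbb Evv^\top)$ over a fixed family of positive semidefinite matrices $S$ of trace $d_v$. □

**Lemma 4.** *Let $\lambda=\sqrt{kd}/m$. For $0\le i\le2t-2$,*
$$\|\mathrm{Cov}\,v_i\|+s(v_i)/m\le(1+\lambda)^{i+2}/\ell .$$

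*Proof.* Write $\gamma_i=\|\mathrm{Cov}\,v_i\|$, $s_i=s(v_i)$ and $d_i=d_{v_i}$. Set $\gamma_{-1}=0$ and $s_{-1}=1$. Item 3 of Lemma 3 gives $\mathbb E\,\mathrm{Cov}(v_i\mid v_{i-1})\preceq(s_{i-1}/m)I$ for $i\ge1$, and $\mathrm{Cov}\,v_0\preceq I/m$. Item 2 gives $s(\mathbb Ev_i)\le1$. Together with $\|T\|\le1$ and item 4, these yield, for $i\ge0$,
$$\gamma_i\le\gamma_{i-1}+s_{i-1}/m,\qquad s_i\le s_{i-1}(1+d_i/m),\qquad s_i\le1+d_i\gamma_i. \tag{11}$$

Put $y_i=1+\ell\gamma_i$. We show by induction that $y_i+\ell s_i/m\le(1+\lambda)^{i+2}$ for $i\ge-1$, which implies the lemma. By the first inequality in Eq. (11), the claim at $i-1$ gives $y_i\le(1+\lambda)^{i+1}$. This bound also holds at $i=-1$.

If $i=-1$ or $d_i=\ell$, then $s_i\le y_i$, and the claim follows from $\ell/m\le\lambda$. Otherwise $i-1$ is an index of that kind, so $s_{i-1}\le y_{i-1}$. Using Eq. (11) and $\ell d_i=kd$,
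$$y_i+\frac{\ell s_i}m\le y_{i-1}\Big(1+\frac{2\ell}m+\frac{kd}{m^2}\Big)\le(1+\lambda)^i(1+\lambda)^2 .\qquad\square$$

*Proof of Theorem 2.*

*Step 1 (bias).* The definition of $G$ gives $G(0)=1$ and, for $x\in[0,1]$, $|G(x^2)|\le1$ and $|xG(x^2)|\le1/t$. Independence of the folds gives $h-T\mathbb E\hat b=e$, where $e=G(TT^\top)h$. It also gives $\mathbb EV=\|e\|^2$. For every $b$,
$$\|e\|\le\|G(TT^\top)(h-Tb)\|+\|G(TT^\top)Tb\|\le\|h-Tb\|+\|b\|/t .$$
Thus $\|e\|\le\Omega(1/t)$. By Eq. (3), $|\mathbb E\hat\mu-\mu|\le A\|e\|$.

*Step 2 (variance).* Up to sign, $txG(x^2)$ is the Chebyshev polynomial of degree $t$. The three-term recurrence gives $\sum_j|g_j|\le3^{t-1}$, and hence $\sum_j|g_j'|\le9^{t-1}$. Since $m\ge n/(4t)$, we have $9(1+\lambda)\le45t\bar q$.

The vector $\hat b$ involves only indices $i\le t-2$. Apply Lemma 4 and item 1 of Lemma 3 to each of its terms, both in Eq. (8) and in $p^\top(\hat b-\mathbb E\hat b)$. Using also $1/m\le\lambda/\ell$, we obtain
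$$\sqrt{\mathrm{Var}\,\hat\mu}\le2(1+A)\,3^{t-1}\sqrt{(1+\lambda)^t/\ell}\le(1+A)\sqrt{H_t/\ell}.$$
With Step 1, this proves the error bound.

*Step 3 (the interval).* For even $i\le2t-2$,
$$\mathrm{Var}(\hat h_{2t-1}^\top v_i)\le\|h\|^2\gamma_i+s_i/m\le(1+\lambda)^{2t}/\ell.$$
Hence $\sqrt{\mathrm{Var}\,V}\le H_t/\sqrt\ell$. By Chebyshev's inequality, each of the events
$$\|e\|^2\le V+z_\alpha H_t/\sqrt\ell,\qquad|\hat\mu-\mathbb E\hat\mu|\le z_\alpha(1+A)\sqrt{H_t/\ell}$$
has probability at least $1-\alpha/2$. On their intersection, interval (7) contains $\mu$. Finally,
$$\mathbb E\big(V+z_\alpha H_t/\sqrt\ell\big)_+\le\|e\|^2+(1+z_\alpha)H_t/\sqrt\ell .$$
The length bound follows from Jensen's inequality and $\sqrt{1+z_\alpha}+z_\alpha\le5/\sqrt\alpha$. □

### A.3 PROOF OF THEOREM 3 (MINIMAX ERROR)

*Step 1 (upper bounds).* The upper bound in (a) is Theorem 1.

For (b), let $t$ be the largest odd integer with $H_t\le\ell/\log^4\ell$. For large $\ell$ it exists, because $q\le\ell^{1/3}$. It is at most $\log\ell$, while $n\ge\ell^{2/3}$, so Theorem 2 applies. Maximality gives
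$$(t+2)\log\big(45(t+2)q\big)>\log\ell-4\log\log\ell .$$
Hence $t\ge(1-o(1))M-2=(1-o(1))(M-2)$. Theorem 2 gives $\mathfrak R\le AB/t+2/\log^2\ell$, and the last term is $o(1/M)$.

If $\log\bar q=o(\log\ell)$, then $n\to\infty$ and $H_t/\ell\to0$ for every fixed odd $t$. Thus $\limsup\mathfrak R\le AB/t$ for all such $t$. This proves sufficiency in (c).

*Step 2 (paths).* Fix integers $J,K,r\ge1$ and $\sigma\in(0,1]$. Put
$$L=\max(k,d),\qquad\pi=r/\ell,\qquad D=\lceil rL/\ell\rceil,\qquad\rho=K(2J+2)\pi,$$
and suppose that $\rho\le1$. Call the $U$ side *narrow* and the $X$ side *wide* if $k\le d$, and the reverse otherwise.

A *path* consists of disjoint blocks of categories numbered $0,\dots,2J+1$. Even blocks contain values of $X$, and odd blocks contain values of $U$. A narrow block has $2r$ categories and a wide block has $2D$. Block $v$ carries a $\pm1$-valued function $f_v$ with average zero.

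Take $K$ disjoint paths. They use at most $\rho(1+1/r)k\le2k$ values of $U$ and at most $\rho(1+1/r)d\le2d$ values of $X$. Choose $k$ further values of $U$ and $d$ further values of $X$ as the *background*.

The law $Q$ gives mass $\pi$ to each edge $(v,v+1)$ of each path. Given the edge, $(X,U)$ has density $1+\sigma f_vf_{v+1}$ with respect to the uniform law on the product of the two blocks. The remaining mass is uniform on the background. The marginals are uniform within blocks and do not depend on the signs. They obey the required bounds, because $\pi/r=1/\ell$ and $\pi/D\le1/L$.

Fix reference sign functions $\bar f_v$ with average zero, and a hypothesis $\tau\in\{\pm1\}$. We always take $f_0=\bar f_0$ and $f_{2J+1}=\tau\bar f_{2J+1}$. For amplitudes $\theta_w,\theta_b>0$ and $0\le i\le J$, set
$$w=1+\theta_w(-1)^if_{2i+1}\ \text{ on block }2i+1,\qquad b=\tau\theta_b(-1)^{J-i}f_{2i}\ \text{ on block }2i. \tag{12}$$
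Elsewhere set $w=1$ and $b=0$. Then $\mathbb E_Qw=1$. At an interior block the contributions of the two neighbors cancel. Therefore
$$\mathbb E_Q[w\mid X]=1+\sigma\theta_w\bar f_0\,\mathbf 1_{\text{block }0},\qquad\mathbb E_Q[b(X)\mid U]=\sigma\theta_b\bar f_{2J+1}\,\mathbf 1_{\text{block }2J+1}.$$

Provided that $\sigma\theta_b\le1$, let $\phi\in\{\pm1\}$ have the second of these functions as its conditional mean given $(X,U)$. Then $b$ is an unbiased annotator. Neither $P_X$ nor the law of $\phi$ given $(X,U)$ depends on $\tau$ or on the interior signs. However,
$$\mu=(-1)^J\tau\Delta,\qquad\Delta=K\pi\sigma\theta_w\theta_b=\frac{\rho\,\sigma\,\theta_w\theta_b}{2J+2}. \tag{13}$$
The squared norms in the definition of $\mathcal M$ are at most $\rho(1+1/r)\theta_w^2$ and $\rho(1+1/r)\theta_b^2$.

*Step 3 (priors).* Independently in each path, draw signs $\nu_1,\dots,\nu_J$ uniformly subject to $\prod_j\nu_j=\tau$, together with independent uniform signs $\omega_{j,i}$. Number the narrow blocks $j=0,\dots,J$ in order. Give the $j$th its reference function multiplied by $\nu_1\cdots\nu_j$.

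Index the wide block between narrow blocks $j-1$ and $j$ by $(i,e)\in\{1,\dots,D\}\times\{\pm1\}$, and give it the function $\nu_1\cdots\nu_{j-1}\,\omega_{j,i}\,e$. The one remaining block is the wide end, whose function was specified in Step 2. These choices agree with the requirements on $f_0$ and $f_{2J+1}$. The edge at the wide end has a law that depends on none of $\tau$, $\nu$ and $\omega$.

Call the two edges at the $j$th interior wide block *link $j$*. Their densities are
$$1+\sigma\,\omega_{j,i}\,e\,\bar f_{\rm left}\qquad\text{and}\qquad1+\sigma\,\nu_j\,\omega_{j,i}\,e\,\bar f_{\rm right},$$
so link $j$ depends only on $\nu_j$ and $\omega_{j,\cdot}$.

*Step 4 (total variation).* Let $\mathrm{TV}$ be the total variation distance between the two mixture laws of the data. We claim that
$$\mathrm{TV}\le K\delta^J,\qquad\delta=\min\{r/q^2,\ 2\sigma^2\sqrt r/q\}. \tag{14}$$

By Step 2 we may discard the unlabeled data and the values of $\phi$. Condition on the edge, or background, from which each labeled point is drawn. This assignment has the same law under all parameters. Let $n_j,n_j'$ be the counts on the two edges of link $j$ in a given path. Let $\Pi_{j,\pm}$ be the law of that link's data given $\nu_j=\pm1$, averaged over $\omega$. The joint law of the links of the path is
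$$\bigotimes_j\frac{\Pi_{j,+}+\Pi_{j,-}}2+\tau\bigotimes_j\frac{\Pi_{j,+}-\Pi_{j,-}}2 .$$
The distance between the two hypotheses on this path is therefore $\prod_j\delta_j$, where $\delta_j=\mathrm{TV}(\Pi_{j,+},\Pi_{j,-})$. Since the paths are conditionally independent, $\mathrm{TV}\le K\,\mathbb E\prod_j\delta_j$. We bound $\delta_j$ in two ways.

First, the observed indices $i$ are i.i.d. uniform under all parameters. Suppose no index occurs on both edges of the link. Flipping $\omega_{j,i}$ for the indices on the right edge then shows that the two conditional laws coincide. Hence $\delta_j\le n_jn_j'/D$.

Second, let $\Pi_0$ be the uniform law and $x=\sigma^2(n_j+n_j')/\sqrt D$. With $O$ an average of $D$ independent uniform signs, the chi-square divergence of $\Pi_{j,\pm}$ from $\Pi_0$ equals
$$\mathbb E(1+\sigma^2O)^{n_j+n_j'}-1\le e^{x^2/2}-1 .$$
For $x\le1$ this is at most $x^2$, so each $\Pi_{j,\pm}$ is within $x/2$ of $\Pi_0$ in total variation. Hence $\delta_j\le x$, which also holds trivially for $x>1$.

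For distinct multinomial cells, the expected product of the counts is at most the product of their expectations. Thus $\mathbb E\prod_j\delta_j$ is bounded by both $(n^2\pi^2/D)^J$ and $(2\sigma^2n\pi/\sqrt D)^J$. Since $\pi^2/D\le r/(kd)$, Eq. (14) follows.

Suppose now that the priors are supported on $\mathcal M$. Integrating $|\hat\mu-\Delta|+|\hat\mu+\Delta|\ge2\Delta$ against the minimum of the two mixture laws gives
$$\mathfrak R\ge\Delta(1-K\delta^J). \tag{15}$$
This holds even if $P_X$ is known. Likewise, under either mixture, an interval with coverage $1-\alpha$ contains both $\Delta$ and $-\Delta$ with probability at least $1-2\alpha-\mathrm{TV}$. Its expected length is thus at least $\Delta/2$ when $\alpha\le1/4$ and $\mathrm{TV}\le1/4$. The choices below have $\mathrm{TV}\le1/4$ (eventually, in Step 5), which proves the statement about intervals.

*Step 5 (lower bounds in (b) and (c)).* Suppose only that $\ell\to\infty$ and $q\to\infty$. Take $\sigma=1$ and
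$$r=\lceil\min(\log q,\log\ell)\rceil,\qquad J=\Big\lceil\frac{\log\ell}{\log(q^2/r)}\Big\rceil,\qquad K=\Big\lfloor\frac{\ell}{(2J+2)r}\Big\rfloor .$$
Both $J$ and $r$ are $O(\log\ell)$, so eventually $K\ge r$. Then $1\ge\rho\ge K/(K+1)\ge(1+1/r)^{-1}$. Set
$$\theta_w=\frac A{\sqrt{\rho(1+1/r)}},\qquad\theta_b=\frac B{\sqrt{\rho(1+1/r)}}.$$
Both amplitudes are at most 1, so $w\ge0$ and the priors are supported on $\mathcal M$.

We have $K\delta^J\le K/\ell\le1/r\to0$. Since $\log r=o(\log q)$, we also have $2J+2\le(1+o(1))(M+4)$. Eqs. (13) and (15) give
$$\mathfrak R\ge(1-o(1))\frac{AB}{M+4}.$$
This completes (b). If $\log\bar q\ne o(\log\ell)$, then along a subsequence $q\to\infty$ and $M$ is bounded. The same inequality then proves necessity in (c).

*Step 6 (lower bound in (a)).* Here $q\le1$. Take $r=1$, $\sigma=\sqrt q/6$ and
$$Z=\max(4,\ell q/2),\qquad J=\lfloor\log_4Z\rfloor,\qquad K=\lfloor Z/(2J+2)\rfloor .$$
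Since $2J+2\le4^J\le Z<4^{J+1}$, we have $1\le K<4^J$. Also
$$q/4\le Z/(2\ell)\le\rho\le Z/\ell\le1.$$
The total $Q$-mass $\rho_0$ of the paths is at most $\min(\rho,3/4)$: it equals $3/\ell$ if $Z=4$, and it is at most $1/2$ otherwise.

Set $\theta_w=A/(5\sqrt\rho)$ and $\theta_b=B/\sqrt{2\rho}$. Then $\sigma\theta_b\le1$, and $b$ obeys its norm bound.

Because $\theta_w$ may exceed 1, we modify Eq. (12). Add $\theta_w$ to $w$ on the paths, and subtract $\theta_w\rho_0/(1-\rho_0)$ on the background. The amount subtracted is at most $4\theta_w\rho\le4/5$. Now $w\ge0$, $\mathbb E_Qw=1$, and
$$\frac1k\sum_u(w(u)-1)^2\le4\rho\theta_w^2+16\rho^2\theta_w^2\le A^2 .$$
The modification changes $P_X$ in the same way for all parameters. It leaves $Q$ unchanged. It also leaves $\mu$ unchanged, because $\phi$ has mean zero on the paths and on the background. So the priors are supported on $\mathcal M$, and Eqs. (13)–(15) still apply.

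Finally $\delta\le1/18$, so $K\delta^J\le(4/18)^J\le1/4$. Hence
$$\mathfrak R\ge\frac34\cdot\frac{AB\sqrt q}{30\sqrt2\,(2J+2)}\ge\frac{c_0\,AB\sqrt q}{\log(2+\ell q)} .\qquad\square$$
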